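# Arrow's Axioms under Differential Privacy: Independence on All Agendas Costs Exponentially Many Voters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random dictatorship satisfies both Pareto efficiency and Arrow's independence of irrelevant alternatives (IIA). We determine how much of this compatibility survives when the published ranking of $m$ alternatives must be $\epsilon$-differentially private (DP), with $\epsilon\le1$. Here IIA means that the choice probabilities on every agenda, of any size, depend only on the preferences over that agenda. For Pareto efficiency alone, with failure probability $\rho<1/2$, $\Theta(\frac m\epsilon\log\frac m\rho)$ voters are necessary and sufficient. Adding IIA raises this number to $2^{\Theta(m)}$ for fixed $\epsilon$ and $\rho$. More precisely, with $n\ge(6m/\epsilon)^2$ voters, the best probability of following a unanimous comparison that a private IIA rule can guarantee is $\frac12+\Theta(\min\{1,\sqrt{\ln n/m}\})$. The impossibility extends to $(\epsilon,\delta)$-DP with $\delta=o(1/n)$, and $2^{\Omega(\sqrt m)}$ voters remain necessary under a constant-factor relaxation of IIA. It does not extend to IIA on pairs only.

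## 1 Introduction

Arrow's theorem [3] says that a deterministic ranking rule satisfying Pareto efficiency and independence of irrelevant alternatives (IIA) is a dictatorship. Randomization offers a familiar way out. Publishing the ballot of a uniformly random voter satisfies both axioms and treats all voters equally.

That rule reveals a ballot, which *differential privacy* (DP) [6] forbids. Li et al. [16] began a systematic study of how DP changes the relations among voting axioms. For single-winner rules, they showed that axioms which are compatible without privacy may be unable to reach their best approximate levels together under DP. They left other axioms and tighter bounds for future work.

Their study suggests a stronger possibility: two compatible axioms might each be cheap under DP, while their combination forces the outcome to be almost pure noise. Arrow's pair is the natural test. A private rule can satisfy IIA exactly, and we show that it can satisfy Pareto efficiency with high probability using few voters. So we ask:

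<p align="center"><i>Does randomization still circumvent Arrow's theorem when the ranking must be private?</i></p>

With IIA required on all agendas, it does so only if the electorate is exponentially large in the number of alternatives.

### 1.1 Our contributions

We measure Pareto efficiency in two ways. The *failure probability* $\rho$ is the chance that some unanimous comparison is reversed. The *advantage* $\theta$ concerns single comparisons: each unanimous comparison is followed with probability at least $(1+\theta)/2$. A uniformly random ranking has $\theta=0$.

First, we settle the 2-way tradeoff between DP and Pareto efficiency for rankings, up to a constant factor in the number of voters (Propositions 1–2).

Second, and mainly, we settle the 3-way tradeoff among DP, Pareto efficiency and IIA. Every $(\epsilon,\delta)$-DP rule satisfying IIA has

$$\theta\le n\delta+27\sqrt{\frac{\epsilon+\ln(mn)}{m}}$$

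(Theorem 2). Neither anonymity nor neutrality is assumed, and even $\epsilon=o(m)$ does not help. If the rule is neutral, the same bound shows that *every* comparison is close to a fair coin on *every* profile. A new mechanism attains the bound up to a constant factor when $\delta=0$, $\epsilon\le1$ and $n\ge(6m/\epsilon)^2$ (Theorem 1 and Corollary 1).

Third, we examine which forms of independence cause the conflict. Table 1 summarizes the results.

**Table 1.** Voters needed by an $\epsilon$-DP ranking rule, for fixed $\epsilon\le1$ and $m\to\infty$.

| Additional axiom | Pareto requirement | Voters | Reference |
|---|---|---|---|
| None | $\rho\le0.1$ | $\Theta(m\log m)$ | Propositions 1–2 |
| IIA | $\rho\le0.1$, or just $\theta\ge0.8$ | $2^{\Theta(m)}$ | Corollary 1 |
| Strategyproofness on all agendas | the same | $2^{\Theta(m)}$ | Corollary 2 |
| $\alpha$-IIA, fixed $\alpha$ | the same | $2^{\Omega(\sqrt m)}$ | Theorem 3 |
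| IIA on pairs only | $\theta\ge0.8$ | $O(m^5)$ | Proposition 4 |

The constants are not optimized. The impossibility results are informative when $m$ is much larger than $\ln n$.

### 1.2 Related work and discussions

Private rank aggregation has mostly been evaluated by error rates or by distance to an optimal ranking [1,12,13]. The axiomatic studies [15,16] concern a single winner, as does recent work on decisive margins [14]. Torra [21] analyzed the privacy of random dictatorship. We know of no earlier bound on the tradeoff between DP and IIA.

The closest results without privacy are the probabilistic versions of Arrow's theorem. Barberà and Sonnenschein [5] and McLennan [17] studied random rankings under pairwise independence. Pattanaik and Peleg [19] studied independence on all agendas, which is the notion used here, and obtained random dictatorship. These theorems assume exact Pareto efficiency, which no $\epsilon$-DP rule satisfies. Wilson [22] removed the Pareto axiom in the deterministic case, and the second part of Theorem 2 is in that spirit. The quantitative Arrow theorem [18] relaxes transitivity instead.

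Several ingredients come from earlier work:

- The impossibility proof adapts the pivotal voter argument [4,9]. The idea that consistency under restriction forces a random order to be symmetric appears in [2].
- The representation of choice probabilities by flows is due to Falmagne [7] and Fiorini [8].
- Mechanism 1 uses the one-sided threshold tests and subsampling of Ghazi et al. [10]. We add rising prices, similar to those in the method of equal shares [20].

## 2 Preliminaries

There are $m\ge3$ alternatives forming a set $A$, and voters $N=\{1,\dots,n\}$. Write $\mathcal L(A)$ for the set of rankings of $A$. A *ranking rule* $f$ maps each profile $P\in\mathcal L(A)^n$ to a random ranking $f(P)$. It is *neutral* if it commutes in distribution with relabelings of $A$.

Let $U_d$ be the set of alternatives above $d$ in the output, and let $\mathbb P_P$ denote probability on input $P$. An *agenda* is a nonempty set $S\subseteq A$. The output chooses the highest member of $S$, so $d\in S$ is chosen with probability
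$$p_P(d,S)=\mathbb P_P[U_d\cap S=\emptyset].$$

**Differential privacy.** Two profiles are *neighbors* if they differ in one ballot.

**Definition 1 (DP [6]).** A rule is $(\epsilon,\delta)$-DP if $\mathbb P[f(P)\in O]\le \mathrm e^\epsilon\,\mathbb P[f(P')\in O]+\delta$ for all neighbors $P,P'$ and all $O\subseteq\mathcal L(A)$. It is $\epsilon$-DP if this holds with $\delta=0$.

**Axioms of voting.** We say that $a$ *dominates* $b$ if every voter prefers $a$ to $b$.

**Definition 2 (Approximate Pareto Efficiency).** The *failure probability* $\rho(f)$ is the maximum, over profiles, of the probability that some alternative is ranked above one that dominates it. The *advantage* $\theta(f)$ is the minimum of $p_P(a,\{a,b\})-p_P(b,\{a,b\})$ over all $P,a,b$ such that $a$ dominates $b$.

Thus $\theta(f)\ge1-2\rho(f)$. Advantage $\theta$ is the $\beta$-Pareto efficiency of [16] on two-element agendas, with $\beta=(1+\theta)/(1-\theta)$.

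**Definition 3 (IIA [3,19]).** A rule satisfies IIA if $p_P(d,S)=p_{P'}(d,S)$ whenever $d\in S$ and the restricted profiles $P|_S$ and $P'|_S$ coincide.

This is weaker than asking the whole distribution of $f(P)|_S$ to depend only on $P|_S$. Our impossibility results therefore cover that notion too. Following the ratio-based relaxations of [16], we also define an approximate version.

**Definition 4 ($\alpha$-IIA).** For $\alpha\ge1$, a rule satisfies $\alpha$-IIA if
$$\mathbb P_P[U_d\cap S=W]\le\alpha\,\mathbb P_{P'}[U_d\cap S=W]$$
whenever $d\in S$, $W\subseteq S\setminus\{d\}$ and $P|_S=P'|_S$.

By inclusion–exclusion, the numbers $p_P(d,T)$ with $d\in T\subseteq S$ determine the distribution of $U_d\cap S$. Hence $1$-IIA is exactly IIA.

## 3 DP-Pareto Tradeoff

This section treats Pareto efficiency alone, as a baseline. As in [16], an *upper bound* limits the achievable level of an axiom, and a *lower bound* comes from a mechanism. Full proofs are in Appendix A.

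**Proposition 1 (Pareto Efficiency, Upper Bound).** *Let $0<\epsilon\le1$ and $0<\rho\le1/2$. If $f$ is $\epsilon$-DP and $\rho(f)\le\rho$, then $n\ge\frac{m}{10\epsilon}\ln\frac m\rho$.*

*Proof Sketch.* Packing the $m!$ unanimous profiles gives the dependence on $m$. A Condorcet cycle of length $m$ gives the dependence on $\rho$. ∎

Mechanism 1 builds the ranking from the top. A voter spends privacy budget only when her current favorite is selected, and popular alternatives cost each supporter less.

> **Mechanism 1: Ascending-Price Ranking**
>
> **Input:** Profile $P$, privacy level $\epsilon\le1$. **Output:** A ranking.
>
> 1. Set $s=\epsilon/9$, $Q=sn/(6m)$ and $t=\lceil\log_2(6m)\rceil$.
> 2. Sample each voter independently with probability $s$. A sampled voter is *active* while her total charge is below $1$.
> 3. Repeat for $m$ rounds:
>    - Let $N_a$ count the active voters whose favorite unranked alternative is $a$.
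>    - For $\lambda=2^{-t},2^{-t+1},\dots,1$ in turn, test the unranked alternatives in a fixed order. The test of $a$ succeeds with probability $\min\{1,\mathrm e^{\lambda N_a-Q}\}$.
>    - At the first success, append $a$, charge $\lambda$ to each of its $N_a$ supporters, and end the round.
>    - If no test succeeds, append the first unranked alternative without charge.

**Proposition 2 (Pareto Efficiency, Lower Bound).** *For $0<\epsilon\le1$, Mechanism 1 is $\epsilon$-DP and has failure probability at most $4m^3\mathrm e^{-\epsilon n/(54m)}$.*

*Proof Sketch.* Adding a voter to the sample multiplies the probability of a transcript by at most $\mathrm e^2$, and subsampling turns this into DP. For a sample of typical size, each round collects at most $2Q$, so enough voters stay active. ∎

## 4 Tradeoff between Arrow's Axioms under DP

We now add IIA. We give the mechanisms first and the impossibility results second. Full proofs are in Appendix B.

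**Lower bounds of the 3-way tradeoff.** A ranking is a path from $\emptyset$ to $A$ in the lattice of subsets. For $d\notin U$, let $(d,U)$ denote the edge from $U$ to $U\cup\{d\}$. A *unit flow* is a nonnegative function $q$ on edges whose net outflow is $1$ at $\emptyset$, $-1$ at $A$, and $0$ elsewhere. The uniformly random ranking gives the flow
$$q_0(d,U)=\frac1{m\binom{m-1}{|U|}}=\int_0^1u^{|U|}(1-u)^{m-1-|U|}\,du .$$

> **Mechanism 2: Flow Sampling**
>
> **Input:** Profile $P=(\pi_1,\dots,\pi_n)$, and a positive unit flow $q_\pi$ for each ballot $\pi$. **Output:** A ranking.
>
> 1. Set $q_P=\frac1n\sum_jq_{\pi_j}$ and $U=\emptyset$.
> 2. While $U\ne A$, draw $d\notin U$ with probability proportional to $q_P(d,U)$, append it to the ranking, and add it to $U$.

**Lemma 1.** *Mechanism 2 has $p_P(d,S)=\sum_{U\cap S=\emptyset}q_P(d,U)$. If $q_\pi\le Kq_{\pi'}$ on every edge for all $\pi,\pi'$, then it is $(2mK/n)$-DP.*

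Taking $q_\pi$ to be the path of $\pi$, mixed with a little of $q_0$, handles very large electorates.

**Proposition 3.** *Let $\epsilon>0$, $0<\rho<1$ and $n\ge m^32^m/(\rho\epsilon)$. Some $\epsilon$-DP rule satisfies IIA and has failure probability at most $\rho$. On every agenda, its choice is a fixed mixture of random dictatorship and the uniform lottery.*

Smaller electorates need flows that stay much closer to $q_0$.

**Theorem 1.** *For $\epsilon>0$ and $n>6m/\epsilon$, some $\epsilon$-DP rule satisfies IIA and has advantage*
$$\min\Big\{\frac1{54},\ \frac1{27}\sqrt{\frac{\ln(\epsilon n/(6m))}{m}}\Big\}.$$

*Proof Sketch.* Put each alternative above $d$ with probability $u+w$ if the ballot prefers it to $d$, and $u-w$ otherwise. This gives advantage of order $w$, but $K$ can be $\mathrm e^{\Theta(mw)}$. We add an *imaginary* Gaussian to $w$ and take expectations. The identities behind IIA and flow conservation are polynomial in $w$, so they survive. The flow stays nonnegative, and $K$ drops to $\mathrm e^{O(1+mw^2)}$. ∎

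**IIA against Pareto efficiency.** The next theorem shows that these mechanisms are essentially the best possible.

**Theorem 2.** *Let $f$ be $(\epsilon,\delta)$-DP and satisfy IIA, and put*
$$\Gamma=n\delta+27\sqrt{\frac{\epsilon+\ln(mn)}m}.$$
*Then $\theta(f)\le\Gamma$. If $f$ is also neutral, then $|p_P(a,\{a,b\})-\frac12|\le\Gamma$ for every profile $P$ and all $a\ne b$.*

*Proof Sketch.* We may symmetrize $f$. Let the voters agree on everything except the position of one alternative $d$. Take two blocks of alternatives that no ballot separates by $d$. By IIA, their comparisons with $d$ are exchangeable. So nearly equal fractions of the two blocks beat $d$, except with exponentially small probability.

A positive advantage means that this fraction changes between a block dominating $d$ and a block dominated by $d$. Transitivity of the output prevents the change from being gradual. Hence, with probability $\Omega(\theta/n)$, it happens abruptly where one pivotal voter places $d$. If she moves $d$ elsewhere, this event becomes exponentially unlikely. DP limits how much she can change its probability. ∎

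The term $n\delta$ cannot be improved when $n\delta\le1$. Publish a random ballot with probability $n\delta$, and a uniform ranking otherwise. This rule is $(0,\delta)$-DP, satisfies IIA, and has advantage $n\delta$.

**Corollary 1.** *Let $0<\epsilon\le1$.*

1. *For $n\ge(6m/\epsilon)^2$, the best advantage of an $\epsilon$-DP rule satisfying IIA lies between $\frac1{54}$ and $39$ times $\min\{1,\sqrt{\ln n/m}\}$.*
2. *For fixed $\epsilon$, the least $n$ at which such a rule attains a fixed advantage $\theta\in(0,1)$, or a fixed failure probability $\rho\in(0,\frac12)$, is $2^{\Theta(m)}$.*

*Proof.* In (1), we have $\ln(\epsilon n/(6m))\ge\frac12\ln n$ and $\epsilon+\ln(mn)\le2\ln n$. Apply Theorems 1 and 2. In (2), Theorem 2 gives $n\ge\exp(\theta^2m/729-\epsilon)/m$. Combine this with Proposition 3 and $\theta(f)\ge1-2\rho(f)$. ∎

**Strategyproofness against Pareto efficiency.** Call $f$ *strategyproof on all agendas* if, for every $S$ and $k$, no misreport raises the probability that the choice from $S$ is among the voter's $k$ favorite members of $S$.

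**Corollary 2.** *Theorem 2 and Corollary 1(2) hold with strategyproofness on all agendas in place of IIA.*

*Proof.* Suppose two ballots agree on $S$. Strategyproofness in both directions shows that they induce the same lottery on $S$. Changing ballots one at a time gives IIA. Conversely, the rule in Proposition 3 is strategyproof on all agendas. ∎

**Weaker independence against Pareto efficiency.** The conflict does not depend on exact equality in Definition 3. It persists when irrelevant alternatives may change the probabilities in Definition 4 by any fixed factor.

**Theorem 3.** *For every $\alpha\ge1$ there is a constant $C_\alpha$ such that every $\epsilon$-DP rule satisfying $\alpha$-IIA has*
$$\theta(f)\le C_\alpha\,\frac{\epsilon+\ln(mn)}{\sqrt m}.$$

*Proof Sketch.* We find the pivotal voter by repeated halving, which loses only a factor $\alpha^{\lceil\log_2n\rceil}$. Exchangeability is no longer available. We replace it by a bound on an exponential moment, obtained by comparing many ways of cutting one long chain. ∎

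The conflict does depend on large agendas. For deterministic rules, independence on pairs is equivalent to IIA. For private rules, their costs are exponentially far apart.

**Proposition 4.** *Let $0<\epsilon\le1$, $0<\gamma<1$ and $n\ge2m^5/(\gamma\epsilon^2)$. Some $\epsilon$-DP rule satisfies, for all $P$ and $a\ne b$,*
$$p_P(a,\{a,b\})=\frac\gamma2+(1-\gamma)\frac{|\{j:a\succ_jb\}|}n .$$
*In particular, it satisfies IIA on pairs and has advantage $1-\gamma$.*

*Proof Sketch.* Sample a ranking from noisy pairwise margins, then cancel the small bias with an almost uniform ranking. ∎

## 5 Conclusion and Future Work

Privacy turns Arrow's two axioms, which randomization had reconciled, into competing requirements. At constant privacy and accuracy, Pareto efficiency costs $\Theta(m\log m)$ voters alone and $2^{\Theta(m)}$ voters together with IIA on all agendas.

Three questions remain open. We do not know whether the exponent $\sqrt m$ implied by Theorem 3 is optimal for $\alpha>1$. We have no matching mechanism for the stronger form of IIA that constrains the whole restricted ranking. Finally, our bounds do not address additive relaxations of IIA.

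# Appendix

## A Proofs for Section 3

**Proof of Proposition 1.** Put $x=\epsilon n/m$. We start with a packing argument [11]. When all ballots equal $\pi$, the output is $\pi$ with probability at least $1/2$. So on any fixed profile, every ranking has probability at least $\mathrm e^{-\epsilon n}/2$. Thus $\epsilon n\ge\ln(m!/2)\ge\frac m3\ln m$, that is, $\ln m\le3x$.

Next, divide the voters as evenly as possible among the $m$ cyclic shifts of $a_1\succ\dots\succ a_m$. Every ranking puts $a_{k+1}$ above $a_k$ for some $k$ modulo $m$. For one such $k$, this has probability at least $1/m$. At most $\lceil n/m\rceil$ voters prefer $a_{k+1}$ to $a_k$, and changing their ballots makes $a_k$ dominate $a_{k+1}$. Hence $\rho\ge\mathrm e^{-x-1}/m$, and
$$\ln(m/\rho)\le x+1+2\ln m\le x+3\ln m\le10x.\qquad∎$$

**Proof of Proposition 2.** *Privacy.* Fix the transcript of all test results. It determines the output. Together with a sampled voter's own ballot, it also determines her activity and charges.

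Now add a voter to the sample. Along this transcript, each count $N_a$ rises by $0$ or $1$. A failed test becomes no more likely. The probability of a successful test is multiplied by at most $\mathrm e^\lambda$ if the new voter is charged $\lambda$ for it, and is otherwise unchanged. Her total charge is below $2$, so the probability of the transcript grows by a factor of at most $\mathrm e^2$.

Let $y$ be the probability of the transcript conditional on voter $j$ not being sampled. Whatever her ballot is, the unconditional probability lies in $[(1-s)y,(1-s+s\mathrm e^2)y]$. Since $1+s\mathrm e^2/(1-s)\le1+\epsilon$, the mechanism is $\epsilon$-DP.

*Efficiency.* By Chernoff's bounds, the sample size lies in $[3Qm,12Qm]$ except with probability $2\mathrm e^{-Q}$. Assume that it does.

Each round collects $\lambda N_a\le2Q$. At the first price, this follows from $2^{-t}\le1/(6m)$. At a later price, the test of $a$ at $\lambda/2$ failed, so $\lambda N_a/2<Q$. Therefore at most $2Qm$ voters ever become inactive. In every round some $a$ has $N_a\ge Q$, so some test succeeds.

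There are at most $m^2(t+1)\le3m^3$ tests, and a test with $N_a=0$ succeeds with probability $\mathrm e^{-Q}$. If none of these succeeds, each appended alternative is some voter's favorite among those remaining. It is then dominated by none of them. The failure probability is at most $(3m^3+2)\mathrm e^{-Q}$, where $Q=\epsilon n/(54m)$. ∎

## B Proofs for Section 4

### B.1 The mechanisms

**Proof of Lemma 1.** By conservation and induction on $|U|$, the walk visits $U\ne A$ with probability equal to the outflow of $q_P$ at $U$. Thus $\mathbb P_P[U_d=U]=q_P(d,U)$, which gives the formula.

For neighbors, $q_P\le(1+K/n)q_{P'}$ and vice versa. Each of the $m$ transition probabilities therefore changes by a factor of at most $(1+K/n)^2$. ∎

**Proof of Proposition 3.** Let $q_\pi$ be $1-\rho/m$ times the indicator of the path of $\pi$, plus $(\rho/m)q_0$. Lemma 1 gives the stated choice probabilities, and hence IIA. Since $\rho/(m^22^{m-1})\le q_\pi\le1$, it also gives $\epsilon$-DP.

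At each step, the walk uses an edge on no voter's path with probability at most $\rho/m$. If it never does, each appended alternative is some voter's favorite among those remaining. ∎

For Theorem 1, put $\sigma^2=1/(72m)$, fix $0<w_0\le1/12$, and let $Z$ be standard normal. For a real polynomial $F$, define
$$\widetilde F=\mathbb E\,F(w_0+\mathrm i\sigma Z).$$
This is the classical backward heat operator, evaluated at $w_0$. Its value is real, by the symmetry of $Z$.

**Lemma 2.** *If $F(w)$ is a product of at most $m$ factors $c_b\pm w$ with $c_b\ge1/3$, then*
$$0\le\widetilde F\le\sqrt2\,\min\{F(w_0),\ \mathrm e^{36mw_0^2}F(0)\}.$$

*Proof.* For $|v|\le1/6$ we have $F(v)>0$ and $F(v+y)=F(v)\prod_b(1+r_by)$, where $r_b=r_b(v)=\pm1/(c_b\pm v)$. Here $|r_b|\le6$, so $\sigma^2\sum_br_b^2\le1/2$.

Up to a constant factor, $\widetilde F$ is the integral of the entire function $F(w)\mathrm e^{(w-w_0)^2/(2\sigma^2)}$ along the line $\operatorname{Re}w=w_0$. Shifting this line to $\operatorname{Re}w=v$ gives
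$$\widetilde F=\mathrm e^{(v-w_0)^2/(2\sigma^2)}F(v)\ \mathbb E\Big[\mathrm e^{\mathrm i(v-w_0)Z/\sigma}\prod_b(1+\mathrm i\sigma Zr_b)\Big].\tag{1}$$
The expression in brackets has modulus at most $\mathrm e^{Z^2/4}$, whose mean is $\sqrt2$. Taking $v=w_0$ and $v=0$ proves the upper bounds.

For nonnegativity, note that $|\sigma^2\sum_br_b(v)|\le1/12$. By the intermediate value theorem, some $|v|\le1/6$ satisfies $v-w_0+\sigma^2\sum_br_b(v)=0$. For this $v$, the bracket in (1) equals $\prod_b(1+\mathrm i\sigma Zr_b)\mathrm e^{-\mathrm i\sigma Zr_b}$. For real $y$ we have $|(1+\mathrm iy)\mathrm e^{-\mathrm iy}-1|\le y^2/2$. So the bracket is within $\mathrm e^{Z^2/4}-1$ of $1$, and its expectation is at least $2-\sqrt2>0$. ∎

**Proof of Theorem 1.** Set
$$w_0=\min\Big\{\frac1{12},\ \frac16\sqrt{\frac{\ln(\epsilon n/(6m))}m}\Big\}.$$
Given a ballot $\pi$ and an edge $(d,U)$, let $s_b=1$ if $\pi$ prefers $b$ to $d$, and $s_b=-1$ otherwise. Define
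$$F_{d,U}(u,w)=\prod_{b\in U}(u+s_bw)\prod_{b\notin U\cup\{d\}}(1-u-s_bw),\qquad h^w_\pi(d,U)=\int_{1/3}^{2/3}F_{d,U}(u,w)\,du .$$
Let $\tilde h_\pi=\mathbb E\,h_\pi^{w_0+\mathrm i\sigma Z}$. Since $h_\pi^0\le q_0$, Lemma 2 gives
$$0\le\tilde h_\pi\le\sqrt2\,\min\{h_\pi^{w_0},\ \mathrm e^{36mw_0^2}q_0\}.\tag{2}$$

*Net outflow.* Take $0<w\le1/3$. Let $\mu_r$ be the distribution of a random set that includes the top $r$ alternatives of $\pi$ with probability $u+w$ each, and the others with probability $u-w$ each, independently. If $d$ is the $r$-th alternative of $\pi$, then
$$\mu_{r-1}(V)-\mu_r(V)=\begin{cases}2w\,F_{d,V}(u,w),&d\notin V,\\-2w\,F_{d,V\setminus\{d\}}(u,w),&d\in V.\end{cases}$$
Summing over $r$, the net outflow of $h^w_\pi$ at $V$ is
$$\frac1{2w}\int_{1/3}^{2/3}\big(\mu_0(V)-\mu_m(V)\big)\,du.$$
This is a polynomial in $w$ that depends only on $|V|$, and not on $\pi$. So the net outflow of $\tilde h_\pi$ also depends only on $|V|$.

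Call the edges with $|U|=k$ *level $k$*, and let $G(y)=\mathbb P[\operatorname{Bin}(m,y)\le k]$. Summing net outflows over $|V|\le k$, the mass of $h_\pi^w$ on level $k$ is
$$\frac1{2w}\int_{1/3}^{2/3}\big(G(u-w)-G(u+w)\big)\,du\le\frac1{2w}\int_{1/3-w}^{1/3+w}G(y)\,dy\le1 .$$
Let $\lambda_k$ be the mass of $\tilde h_\pi$ on level $k$. It does not depend on $\pi$, and it lies in $[0,\sqrt2]$ by (2).

*The flows.* Put $\lambda_{-1}=\lambda_m=0$. At a set of size $k$, both $\tilde h_\pi$ and $(d,U)\mapsto\lambda_{|U|}q_0(d,U)$ have net outflow $(\lambda_k-\lambda_{k-1})/\binom mk$. Therefore
$$q_\pi(d,U)=\tfrac13\tilde h_\pi(d,U)+\big(1-\tfrac13\lambda_{|U|}\big)q_0(d,U)\tag{3}$$
is a unit flow. By (2), $\frac12q_0\le q_\pi\le\frac32\mathrm e^{36mw_0^2}q_0$. Lemma 1 applies with $K=3\mathrm e^{36mw_0^2}\le\epsilon n/(2m)$, so Mechanism 2 with these flows is $\epsilon$-DP.

*The axioms.* For $d\in S$,
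$$\sum_{U\cap S=\emptyset}F_{d,U}(u,w)=\prod_{b\in S\setminus\{d\}}(1-u-s_bw),$$
which depends only on $\pi|_S$. The second term of (3) does not depend on $\pi$ at all. Lemma 1 now gives IIA.

Finally, suppose that $a$ dominates $b$, and take $S=\{a,b\}$. The product above is $1-u+w$ for $d=a$ and $1-u-w$ for $d=b$. The second term of (3) contributes equally to both. So the advantage is $\frac13\cdot\frac13\cdot2w_0=2w_0/9$, as claimed. ∎

**Proof of Proposition 4.** Encode a ranking by its vector of $D=\binom m2$ pairwise signs, and let $v$ be the average vector of the ballots. Define a rule $g$ as follows. Add independent Laplace noise of scale $2D/(\epsilon n)$ to each coordinate of $v$. Take an $\ell_1$-nearest point in the convex hull of the ranking vectors, and sample a ranking with that mean. This is a post-processed Laplace mechanism [6], so it is $\epsilon$-DP.

The projected point is within twice the norm of the noise from $v$. Hence the bias $z=v-\mathbb E\,g(P)$ satisfies $\|z\|_1\le4D^2/(\epsilon n)\le m^4/(\epsilon n)$.

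Extend $y=(1-\gamma)z/\gamma$ antisymmetrically to ordered pairs. Let $g'(P)$ output $a_1\succ\dots\succ a_m$ with probability
$$\frac1{m!}\Big(1+\frac m2\sum_{r=1}^{m-1}y(a_r,a_{r+1})\Big).$$
These numbers sum to $1$ and lie within a factor $1\pm\epsilon/4$ of uniform. So $g'$ is $\epsilon$-DP.

Swapping two adjacent alternatives changes only their own sign. Also, $a$ is immediately above $b$ in a $1/m$ fraction of rankings. It follows that $\mathbb E\,g'(P)=y$. The mixture $(1-\gamma)g+\gamma g'$ is $\epsilon$-DP and has mean $(1-\gamma)v$. ∎

### B.2 Proofs of Theorems 2 and 3

Apply a uniformly random relabeling to the input and its inverse to the output. This makes a rule neutral, preserves $(\epsilon,\delta)$-DP and $\alpha$-IIA, and does not decrease the advantage. So throughout this subsection, $f$ is neutral and satisfies $\alpha$-IIA. These two properties give the following.

> **Transfer.** Suppose a bijection $S\to S'$ takes $P|_S$ to $P'|_{S'}$ and $d$ to $d'$. Under this identification, the distributions of $U_d\cap S$ on input $P$ and of $U_{d'}\cap S'$ on input $P'$ agree up to a factor $\alpha$ in each direction.

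Fix an integer $\ell\ge1$. For an $\ell$-set $B$ and $z\notin B$, let $x_z(B)=|U_z\cap B|/\ell$. A pair $(B,B')$ of disjoint $\ell$-sets is *unsplit by* $z\notin B\cup B'$ in a profile if:

- all voters order $B\cup B'$ in the same way, with $B$ before $B'$; and
- each voter ranks $z$ above all of $B\cup B'$ or below all of it.

Let $\psi(\tau)$ be the maximum of $\mathbb P_P[\,|x_z(B)-x_z(B')|\ge\tau\,]$ over all such $P,z,B,B'$.

**Lemma 3 (Balance).** *Let $\tau>0$.*

1. *If $\alpha=1$, then $\psi(\tau)\le2\mathrm e^{-\tau^2\ell/2}$.*
2. *If $R=\lceil4\alpha^4\rceil$ and $m\ge(R+1)\ell+1$, then $\psi(\tau)\le2R^{2R}\mathrm e^{-\tau\sqrt\ell}$.*

*Proof.* Fix a profile $P$ and a pair $(B,B')$ unsplit by $z$.

(1) By Transfer, for $T\subseteq B\cup B'$ the probability that $U_z\cap T=\emptyset$ depends only on $|T|$. By inclusion–exclusion, the indicators $\mathbf 1[b\in U_z]$ for $b\in B\cup B'$ are exchangeable. Match $B$ with $B'$, and swap the indicators of each matched pair by an independent fair coin. This preserves their distribution. Given the original indicators, $\ell(x_z(B)-x_z(B'))$ is now a sum of $\ell$ independent symmetric variables in $[-1,1]$. Hoeffding's inequality gives the bound.

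(2) Put $\varphi=\mathbb E\exp\big(\sqrt\ell\,(x_z(B)-x_z(B'))\big)$. We show that $\varphi\le R^{2R}$. The same proof applies with $1-x_z$ in place of $x_z$, and Markov's inequality then gives the claim. We may assume $\alpha\varphi\ge1$.

Consider a new profile in which all voters order $A\setminus\{z\}$ identically. A voter puts $z$ first if she ranks it above $B\cup B'$ in $P$, and last otherwise. All expectations below refer to this profile. By Transfer, any two $\ell$-sets $I,J$ with $I$ entirely before $J$ satisfy
$$\varphi/\alpha\le\mathbb E\exp\big(\sqrt\ell\,(x_z(I)-x_z(J))\big)\le\alpha\varphi.\tag{4}$$

Take consecutive $\ell$-sets $W_0,\dots,W_R$ in the common order, and put $y_i=\sqrt\ell\,x_z(W_i)$. Call $D=\sum_i\mu_iy_i-\sum_j\nu_jy_j$ a *contrast* if $\mu,\nu$ are probability vectors and the support of $\mu$ entirely precedes that of $\nu$. We claim that every contrast satisfies
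$$\mathrm e^{-1/4}\varphi/\alpha\le\mathbb E\,\mathrm e^{D}\le\alpha\varphi.\tag{5}$$
The upper bound follows from (4) and convexity. For the lower bound, draw $i_r\sim\mu$ and $j_r\sim\nu$ independently for $r=1,\dots,\ell$. Put the $r$-th member of $W_{i_r}$ into $I$ and the $r$-th member of $W_{j_r}$ into $J$. Every realization of $(I,J)$ satisfies (4). Given the output ranking, the exponent in (4) has mean $D$. It is a sum of $2\ell$ independent terms, each with range of length at most $\ell^{-1/2}$. By Hoeffding's lemma, its exponential has conditional mean at most $\mathrm e^{D+1/4}$. This proves (5).

For $1\le k\le R$, let $D_k$ be the average of $y_0,\dots,y_{k-1}$ minus the average of $y_k,\dots,y_R$. Set $g_k=\mathrm e^{D_k/2}$ and $g=\mathrm e^{(y_0-y_R)/2}$. Each of $y_0-y_R$, $D_k$ and $(y_0-y_R+D_k)/2$ is a contrast, so
$$\mathbb Eg^2\le\alpha\varphi,\qquad\mathbb Eg_k^2\le\alpha\varphi,\qquad\mathbb E[gg_k]\ge\mathrm e^{-1/4}\varphi/\alpha .$$

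For $k<k'$, the coefficients of $(D_k+D_{k'})/2$ sum to zero. They are positive before $k$, constant on $k,\dots,k'-1$, and negative from $k'$ on. On the middle range, $D_k$ and $D_{k'}$ have coefficients of opposite signs and of size at least $1/R$. So the coefficients of $(D_k+D_{k'})/2$ have $\ell_1$-norm at most $2-1/R$. It is therefore $\gamma$ times a contrast, with $0<\gamma\le1-1/(2R)$. Jensen's inequality and (5) give
$$\mathbb E[g_kg_{k'}]\le(\alpha\varphi)^{1-1/(2R)}.$$

Apply the Cauchy–Schwarz inequality to $g$ and $\sum_kg_k$:
$$R^2\mathrm e^{-1/2}\varphi^2/\alpha^2\le\alpha\varphi\,\big(R\alpha\varphi+R^2(\alpha\varphi)^{1-1/(2R)}\big).$$
Equivalently, $\mathrm e^{-1/2}\alpha^{-4}\le1/R+(\alpha\varphi)^{-1/(2R)}$. The left side is at least $2/R$, so $\alpha\varphi\le R^{2R}$. ∎

Now fix an alternative $d$ and an order on $A\setminus\{d\}$, called the *chain*. A profile is *standard* if every ballot agrees with the chain, so that ballots differ only in the position of $d$. The *type* of $c\ne d$ is the set of voters who prefer $c$ to $d$. A *block* is an $\ell$-subset of the chain whose members have the same type. In any list of blocks, each block entirely precedes the next. If $m\ge5\ell+1$, every weakly decreasing list of at most five coalitions occurs as a list of block types in some standard profile.

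**Lemma 4 (Pivotal Voter).** *Let $f$ also be $(\epsilon,\delta)$-DP, and let $m\ge5\ell+1$ and $\tau>0$. For each nonempty $C\subseteq N$, there is a standard profile with blocks $B,B'$ of types $C,\emptyset$ such that*
$$\mathbb E\,|x_d(B)-x_d(B')|\le4\tau+n\,\alpha^{\lceil\log_2n\rceil}\big((m+\mathrm e^\epsilon)\psi(\tau)+\delta\big).$$

*Proof.* Write $\psi=\psi(\tau)$ and $k=|C|$. Enumerate $C$, and let $C_i$ consist of its first $i$ members. For $0\le i<j\le k$, consider blocks $B_1,B_2,B_3,B_4$ of types $C_k,C_j,C_i,C_0$, and write $x_r=x_d(B_r)$. Let $E$ be the event that
$$|x_1-x_4|\ge4\tau\quad\text{and}\quad\tfrac12(x_1+x_4)\text{ lies in the closed interval with endpoints }x_2,x_3 .$$
Let $\omega(i,j)$ be the maximum of $\mathbb P[E]$ over all standard profiles and blocks of these types.

*Step 1: the whole coalition.* For $(i,j)=(0,k)$, both $(B_1,B_2)$ and $(B_3,B_4)$ are unsplit by $d$. If $|x_1-x_4|\ge4\tau$, $|x_1-x_2|<\tau$ and $|x_3-x_4|<\tau$, then $E$ holds. Hence
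$$\mathbb E|x_1-x_4|\le4\tau+2\psi+\omega(0,k).\tag{6}$$

*Step 2: halving.* Let $i<h<j$, and take a standard profile with five blocks of types $C_k,C_j,C_h,C_i,C_0$. By Transfer, the event $E$ for the four blocks other than the middle one has probability at least $\omega(i,j)/\alpha$. On this event, the midpoint lies between the values of the second and third blocks, or between those of the third and fourth. Thus
$$\omega(i,j)\le\alpha\big(\omega(h,j)+\omega(i,h)\big).$$
Repeated halving gives
$$\omega(0,k)\le\alpha^{\lceil\log_2k\rceil}\sum_{i=1}^k\omega(i-1,i).\tag{7}$$

*Step 3: one voter.* Take a standard profile with blocks of types $C_k,C_i,C_{i-1},C_0$. Consider two bad events.

- **(a)** $|x_2-x_3|\ge\tau$. If the $i$-th member of $C$ moves $d$ to the top of her ballot, $(B_2,B_3)$ becomes unsplit by $d$. By DP, this event has probability at most $\mathrm e^\epsilon\psi+\delta$.
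- **(b)** Some $z\in B_1\cup B_2$ has $|x_z(B_3)-x_z(B_4)|\ge\tau$, or some $z\in B_3\cup B_4$ has $|x_z(B_1)-x_z(B_2)|\ge\tau$. In each case the pair is unsplit by $z$, because all ballots agree with the chain. So this event has probability at most $4\ell\psi$.

Suppose that $E$ holds and neither bad event does. Let $T=B_1\cup\dots\cup B_4$. Since $x_1\ne x_4$, the output ranks some member of $T$ below $d$. Let $z$ be the highest such member. Then $U_z\cap T=U_d\cap T$. As (b) fails, either $|x_3-x_4|<\tau$ or $|x_1-x_2|<\tau$.

As (a) also fails, $x_2$ and $x_3$ are both at distance less than $2\tau$ from $x_4$, or both at distance less than $2\tau$ from $x_1$. The same then holds for $\frac12(x_1+x_4)$, which lies between them. This contradicts $|x_1-x_4|\ge4\tau$. Therefore
$$\omega(i-1,i)\le(4\ell+\mathrm e^\epsilon)\psi+\delta .$$
Combining this with (6), (7) and $4\ell+2\le m$ proves the lemma. ∎

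For $C=N$, every member of $B$ dominates $d$, and $d$ dominates every member of $B'$. Hence
$$\theta(f)\le\mathbb E\big[x_d(B)-x_d(B')\big].\tag{8}$$

**Proof of Theorem 2.** Put $\Lambda=\epsilon+\ln(mn)>1$. We may assume $m>729$, since otherwise $\Gamma\ge1$. Take $\ell=\lfloor(m-1)/5\rfloor\ge m/10$ and $\tau=\sqrt{40\Lambda/m}$. Lemma 3(1) gives $\psi(\tau)\le2\mathrm e^{-2\Lambda}$, so
$$n(m+\mathrm e^\epsilon)\psi(\tau)\le4\mathrm e^{-\Lambda}\le4/m\le\sqrt{\Lambda/m}.$$
Since $4\sqrt{40}+1<27$, the bound of Lemma 4 with $\alpha=1$ is at most $\Gamma$. By (8), $\theta(f)\le\Gamma$.

For a neutral rule satisfying IIA, $p_P(a,\{a,b\})$ is a function $v(C)$ of the set $C$ of voters who prefer $a$ to $b$. Lemma 4 gives $|v(C)-v(\emptyset)|\le\Gamma$ for every $C$. Since $v(C)+v(N\setminus C)=1$,
$$|2v(C)-1|=|v(C)-v(N\setminus C)|\le2\Gamma.\qquad∎$$

**Proof of Theorem 3.** Let $R=\lceil4\alpha^4\rceil\ge4$. By enlarging $C_\alpha$, we may assume $m\ge2(R+1)$. Take $\ell=\lfloor(m-1)/(R+1)\rfloor\ge m/(2R+2)$, and define $\tau$ by
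$$\mathrm e^{\tau\sqrt\ell}=2R^{2R}\,mn\,\alpha^{\lceil\log_2n\rceil}(m+\mathrm e^\epsilon).$$
Lemma 3(2), Lemma 4 and (8) give $\theta(f)\le4\tau+1/m$. The logarithm of the right side of the display is at most $\epsilon+\ln(mn)$ times a constant depending only on $\alpha$. The theorem follows. ∎
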